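\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\bf Lie algebra of a constant and a linear fitness and simultaneous replicator control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A changing environment can be modeled by control inputs that scale the fitness maps of a replicator equation. Raju and Krishnaprasad proved that two such inputs, one scaling a constant fitness $a\in\R^n$ with distinct entries and one scaling a linear fitness $Bx$ with $B$ non-singular, steer a population between any two interior points of the simplex. We keep the assumption on $a$, and inputs of either sign. After replacing non-singularity by a necessary and sufficient rank condition, we determine, whenever that condition holds, the closure of the Lie algebra generated by the two fitness maps. This gives the exact reachable set of any finite number of populations driven by the same two inputs. For $n\geq3$, distinct interior states, however many, can be sent to arbitrary distinct interior targets if and only if one bordered determinant of $B$ is non-zero. The inputs then approximate, on compact sets, every orientation preserving diffeomorphism of the open simplex, unless the game is of zero-sum type. In that case they approximate exactly the symplectic diffeomorphisms. No non-resonance condition on $a$ is needed.
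\end{abstract}

\section{Introduction}

The replicator equation of Taylor and Jonker \cite{TJ} describes how selection changes the frequencies $x_1,\dots,x_n$ of $n$ types in a population \cite{HS}. Each fitness map $f$ defines a replicator vector field $\hat f$ on the simplex $\Delta^{n-1}$. Raju and Krishnaprasad \cite{RK} introduced a Lie bracket on fitness maps and used it to study systems in which external inputs scale the fitness. Their controllability theorem concerns a frequency independent fitness together with a matrix game:
\begin{align}
\dot x=u_1\hat f_1+u_2\hat f_2,\qquad f_1=a\in\R^n,\quad f_2=Bx. \label{sys}
\end{align}
It states that (\ref{sys}) is controllable in the interior of the simplex if the entries of $a$ are distinct and $B$ is non-singular \cite[Theorem 6.2]{RK}. An environment is often shared by many separate populations, and one may ask how far the same two inputs can steer all of them at once. The answer depends on the whole Lie algebra generated by $f_1$ and $f_2$. It is observed in \cite{RK} that this algebra is infinite dimensional in general, but only finitely many of its elements are needed there. In this paper we find its closure for every $a$ with distinct entries and every $B$ for which (\ref{sys}) is controllable. This includes all systems covered by the theorem of \cite{RK}.

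In section \ref{log} we pass to logarithmic coordinates. In section \ref{one} we make the elementary observation that, for distinct $a_i$, controllability is equivalent to $\rank[\,\e\ a\ B\,]=n$, where $\e=[1\ \dots\ 1]^T$.

Section \ref{lie} contains the main result, theorem \ref{main}. Let $W$ be the span, modulo $\e$, of the differences of the columns of $B$. For distinct $a_i$ and under the rank condition, the closure of the Lie algebra consists of \emph{all} smooth fitness maps on the open simplex that are constant modulo $W$ and $\e$. The only exception occurs when $\zeta^TB\zeta$ vanishes on the tangent space of the simplex. We then say that $B$ is of zero-sum type, and the closure consists of all sums of a constant and a Hamiltonian field. The difficulty in the proof comes from integer relations among the differences $a_i-a_j$, as for equally spaced entries. Bracketing with $f_1$ cannot separate terms that grow at the same rate. We deal with this by attaching a polynomial to each state and constructing brackets that treat its roots one at a time.

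In section \ref{many} we deduce, under the same assumptions, the reachable set of any finite number of populations. In particular, for $n\geq3$, joint controllability of two populations already implies that of any finite number. For non-singular $B$ this happens exactly when $\e^TB^{-1}\e\neq0$. In the jointly controllable case we also identify the diffeomorphisms that the inputs can approximate. Finally we extend the results to a class of vectors $a$ with repeated entries, and show by an example that they fail for some others.

\textbf{Historical Remark:} Lie brackets were applied to controlled Lotka-Volterra equations by De Leenheer and Aeyels \cite{DA}. After \cite{RK}, Zhang, Du and Dong \cite{ZDD} studied a different model, in which a player steers learners by varying its mixed strategy. They give an exact criterion for one learner, and sufficient conditions for several learners that take the Lie rank condition as a hypothesis. Simultaneous control of many points was developed by Agrachev and Sarychev \cite{AS1,AS2} and by Cuchiero, Larsson and Teichmann \cite{CLT}, for generic or specially designed vector fields. Jiang and Chen \cite{JC} construct two generators of the algebraic vector fields on any compact homogeneous space. In the present problem the two fields are prescribed, and the non-generic parameters have to be decided as well. The passage from a dense Lie algebra to control of points and of diffeomorphisms is standard, and we follow \cite{AL,AS2}. The Hamiltonian structure of zero-sum replicator dynamics goes back to Akin and Losert \cite{AkL}; see also \cite{AD}. That combinations of brackets of vector fields can act as multiplication by functions is an idea of Razmyslov \cite{Ra}, and the high order differences used in section \ref{mult} are akin to the differentiators of Billig and Futorny \cite{BF}. No theorem from these last two works is used.

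\section{Fitness maps in logarithmic coordinates}\label{log}

Let $n\geq2$, and let $b_1,\dots,b_n$ be the columns of the real matrix $B$. The replicator field of a fitness $f$ has components $\hat f^i=x_i(f^i-x^Tf)$. Controls are piecewise constant with values in $\R^2$. Put
\begin{align}
V=\R^n/\R\e,\qquad V^*=\{\zeta\in\R^n:\e^T\zeta=0\}. \notag
\end{align}
We use one symbol for a vector of $\R^n$, its class in $V$, and the corresponding constant vector field on $V$. The map $x\mapsto z=(\log x_1,\dots,\log x_n)$ is an analytic diffeomorphism of $int(\Delta^{n-1})$ onto $V$, with inverse $x_j=e^{z_j}/\sum_ke^{z_k}$. It turns $\dot x=\hat f$ into $\dot z=f$. Hence (\ref{sys}) becomes
\begin{align}
\dot z=u_1a+u_2Y(z),\qquad Y(z)=\sum_{j=1}^nx_jb_j. \label{zsys}
\end{align}
Modulo component-wise uniform maps, the replicator bracket of \cite{RK} becomes the usual bracket $[X,Z]=\frac{\partial Z}{\partial z}X-\frac{\partial X}{\partial z}Z$.

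\begin{definition}
For $\eta,\zeta\in V^*$ and $\phi\in C^\infty(V)$, let
\begin{align}
\beta(\eta,\zeta)=\eta^TB\zeta,\qquad W=BV^*=\spn\{b_j-b_k\}\subset V,\qquad \phi^\sharp=B\,d\phi. \notag
\end{align}
Thus $\phi^\sharp$ is a vector field with values in $W$, and it acts on functions by $\phi^\sharp\chi=\beta(d\chi,d\phi)$. We say that $B$ is of \emph{zero-sum type} if $\beta$ is skew-symmetric, that is, if $B_{jk}+B_{kj}=B_{jj}+B_{kk}$ for all $j,k$.
\end{definition}

\begin{remark}\label{poisson}
If $B$ is of zero-sum type, $\beta$ is a constant Poisson structure on $V$, and the $\phi^\sharp$ are its Hamiltonian fields. They satisfy $\dv\phi^\sharp=0$ and $[\phi^\sharp,\chi^\sharp]=(\phi^\sharp\chi)^\sharp$. Divergence always refers to Lebesgue measure on $V$.
\end{remark}

Let $y_j=x_j/x_1$, so that $y_1=1$ and $y=(y_2,\dots,y_n)$ maps $V$ diffeomorphically onto the open orthant. For $v\in\R^n$ and $t\in\R$,
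\begin{align}
Y(z+tv)=\frac{\sum_jx_je^{tv_j}b_j}{\sum_jx_je^{tv_j}}
=b_1+\Big(\log\sum_{j=1}^ny_je^{t(v_j-v_1)}\Big)^\sharp. \label{transl}
\end{align}

All spaces of smooth maps carry the topology of uniform convergence of every derivative on compact sets. In this topology the polynomials $\R[y]$ are dense in $C^\infty(V)$.

\begin{definition}
Let $\g_0$ be the Lie algebra generated by $a$ and $Y$, and let $\g$ be its closure in $C^\infty(V,V)$. Let $\mathcal G$ be the group of end-point maps of (\ref{zsys}), that is, the group generated by the flows of the fields $u_1a+u_2Y$, $u\in\R^2$.
\end{definition}

The bracket is continuous, so $\g$ is a Lie algebra. Elements of $\g_0$ are polynomials in $x$. Hence they are analytic, bounded with all derivatives, and complete.

\begin{remark}\label{eval}
Evaluation at finitely many points has the same image on $\g_0$ as on $\g$, since it is continuous and has finite dimensional range.
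\end{remark}

\begin{proposition}\label{inv}
\emph{(i)} If $X,Z\in\g$ are analytic and $X$ is complete, then $(e^{tX})^*Z\in\g$ for all $t$. In particular $Y(\,\cdot+tv)\in\g$ for every constant field $v\in\g$.

\emph{(ii)} Every $\Phi\in\mathcal G$ satisfies $\Phi^*\g=\g$ and induces a translation of $V/W$. If $B$ is of zero-sum type, then $\Phi$ preserves Lebesgue measure and $\Phi^*(\phi^\sharp)=(\phi\circ\Phi)^\sharp$.
\end{proposition}

\begin{proof}
(i) Let $\ell$ be a continuous linear functional that vanishes on $\g$. It is a compactly supported distribution, and $(e^{tX})^*Z$ is jointly analytic in $(t,z)$. So $t\mapsto\ell((e^{tX})^*Z)$ is analytic on $\R$. Its derivatives at $0$ are $\ell(\mathrm{ad}_X^kZ)=0$, so it vanishes identically. The Hahn-Banach theorem gives the claim.

(ii) By (i), the flows that generate $\mathcal G$ pull $\g_0$ back into $\g$. By continuity they preserve $\g$. By (\ref{transl}) at $t=0$, each field $u_1a+u_2Y$ has the form $v+\psi^\sharp$ with $v$ constant. Such a field is constant modulo $W$. In the zero-sum case it is also divergence-free and preserves the Poisson structure.
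\end{proof}

\section{Control of a single population}\label{one}

We use the Chow-Rashevskii theorem \cite{AgS} in the following form. If the Lie algebra generated by a family of complete smooth vector fields spans every tangent space of a connected manifold, then the group generated by their flows is transitive. The next proof is a shorter form of the Vandermonde argument of \cite{RK}.

\begin{theorem}\label{rankthm}
Suppose the entries of $a$ are distinct, and let $E=\spn\{a,b_1,\dots,b_n\}\subset V$. The reachable set of (\ref{zsys}) from $z$ is $z+E$. Hence (\ref{sys}) is controllable in $int(\Delta^{n-1})$ if and only if
\begin{align}
\rank[\,\e\ \ a\ \ B\,]=n. \label{rank}
\end{align}
\end{theorem}

\begin{proof}
All velocities lie in $E$, so $z+E$ is invariant. Suppose $\eta\in V^*$ annihilates the values of $\g$ at some point. Then $\eta^Ta=0$. By proposition \ref{inv} and (\ref{transl}), also $\sum_jx_je^{ta_j}\eta^Tb_j=0$ for all $t$. The exponentials are linearly independent, so $\eta^Tb_j=0$ for every $j$. Thus the values of $\g$, and by remark \ref{eval} those of $\g_0$, span $E$ at every point. Now apply the Chow-Rashevskii theorem on $z+E$.
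\end{proof}

Condition (\ref{rank}) holds for every non-singular $B$, and it allows the rank of $B$ to be as low as $n-2$.

\section{Lie algebra generated by the two fitness maps}\label{lie}

Throughout this section the entries of $a$ are distinct. We label the types so that $a_1<\dots<a_n$.

\subsection{A polynomial and its roots}\label{roots}

\begin{definition}
Let $0=\lambda_1<\lambda_2<\dots<\lambda_n=D$ be integers with greatest common divisor $1$, and put
\begin{align}
P(s)=1+\sum_{j=2}^ny_js^{\lambda_j}. \notag
\end{align}
We call $\lambda$ \emph{admissible} if $q^\sharp\in\g$ for every coefficient $q\in\R[y]$ of the power series $\log P(s)$.
\end{definition}

\begin{proposition}\label{adm}
Let $v\in\g$ be a constant field with $v_1<\dots<v_n$, for instance $v=a$. Then $b_1,b_n\in\g$, and an admissible $\lambda$ exists. If $v_1=0$ and the $v_j$ are integers with greatest common divisor $1$, then $v$ itself is admissible.
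\end{proposition}

\begin{proof}
The fields (\ref{transl}) lie in $\g$. Letting $t\to-\infty$ and $t\to+\infty$ gives $b_1,b_n\in\g$. Put $\alpha_j=v_j-v_1$ for $j\geq2$. Then $\psi_t^\sharp\in\g$ for all $t$, where $\psi_t=\log(1+\sum_{j\geq2}y_je^{t\alpha_j})$.

Write $\log(1+y_2+\dots+y_n)=\sum_mc_my^m$, the sum being over non-zero multi-indices $m$. The numbers $\alpha\cdot m$ form a sequence $\mu_1<\mu_2<\cdots$ tending to infinity, and each is attained finitely often. Therefore
\begin{align}
\psi_t=\sum_{l\geq1}e^{t\mu_l}q_l,\qquad q_l=\sum_{\alpha\cdot m=\mu_l}c_my^m, \notag
\end{align}
with absolute convergence on any bounded set of complex $y$ once $t$ is sufficiently negative. It follows that $e^{-t\mu_l}(\psi_t-\sum_{k<l}e^{t\mu_k}q_k)\to q_l$ in $C^\infty(V)$ as $t\to-\infty$. By induction, $q_l^\sharp\in\g$ for every $l$. This proves the last assertion.

In general, consider the real vectors orthogonal to every $m\in\mathbb Z^{n-1}$ with $\alpha\cdot m=0$. They form a subspace defined over $\mathbb Q$ that contains $\alpha$. A rational point of it close to $\alpha$ has positive increasing entries. Rescale it to integers $\lambda_2<\dots<\lambda_n$ with greatest common divisor $1$. Now $\alpha\cdot m=\alpha\cdot m'$ implies $\lambda\cdot m=\lambda\cdot m'$. So the coefficient $\sum_{\lambda\cdot m=k}c_my^m$ of $s^k$ in $\log P(s)$ is a finite sum of polynomials $q_l$.
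\end{proof}

If the $a_j-a_1$, $j\geq2$, are rationally independent, each $q_l$ is a single monomial. For $a=(0,1,2)$, however, $y_2^2$ and $y_3$ appear only in the combination $y_3-y_2^2/2$. The construction below covers all cases together.

Fix an admissible $\lambda$ and factor $P(s)=\prod_{i=1}^D(1-r_is)$. Up to sign, each elementary symmetric function of $r_1,\dots,r_D$ is either zero or one of the $y_j$, and every $y_j$ occurs. So the real symmetric polynomials in $r_1,\dots,r_D$ give exactly the functions in $\R[y]$. The discriminant of $P$ is a non-zero polynomial in $y$, since $1+s^D$ has simple roots. Choose an open ball $U\subset V$ on which $r_1,\dots,r_D$ are pairwise distinct, complex valued analytic functions. Extending $\beta$ and $\sharp$ complex linearly, we define on $U$
\begin{align}
\xi_i=r_i^\sharp,\qquad G_{ik}=\xi_kr_i=\beta(dr_i,dr_k). \notag
\end{align}
The $y_j$ are polynomials in the $r_i$, so the $dr_i$ span $V^*\otimes\C$ at each point of $U$. Hence the $\xi_i$ span $W\otimes\C$.

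For a real polynomial $h$ in one variable, let $H_h=\sum_i\int_0^{r_i}h\in\R[y]$ and $S[h]=H_h^\sharp$. The coefficient of $s^k$ in $\log P(s)$ is $-\frac1k\sum_ir_i^k$. Admissibility therefore gives
\begin{align}
S[h]\in\g,\qquad S[h]=\sum_{i=1}^Dh(r_i)\,\xi_i\ \text{ on }U. \label{Sh}
\end{align}

\begin{proposition}\label{gram}
Suppose $W\neq0$. The admissible $\lambda$ can be chosen so that no $G_{ik}$ with $i\neq k$ vanishes identically on $U$. If $B$ is not of zero-sum type, then no $G_{ii}$ vanishes identically either.
\end{proposition}

The proof is given in supplemental calculations section \ref{suppa}.

\subsection{Brackets that act by multiplication}\label{mult}

To treat the two types of game together, we introduce the closed subspace
\begin{align}
\mathcal N=\begin{cases}
\{Z\in C^\infty(V,W):Z\in\g\}&\text{if $B$ is not of zero-sum type,}\\
\{Z\in C^\infty(V,W):(\dv Z)^\sharp\in\g\}&\text{if $B$ is of zero-sum type.}
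\end{cases}\notag
\end{align}
By proposition \ref{inv}(ii), $\Phi^*\mathcal N=\mathcal N$ for all $\Phi\in\mathcal G$. In the second case this uses $\dv(\Phi^*Z)=(\dv Z)\circ\Phi$.

\begin{proposition}\label{module}
Suppose $W\neq0$. There are a point $z_0\in V$ and fields $Z_0,\dots,Z_{D-1}\in C^\infty(V,W)$ whose values at $z_0$ span $W$, such that $pZ_l\in\mathcal N$ for all $l$ and all $p\in\R[y]$.
\end{proposition}

\begin{proof}
Take $\lambda$ as in proposition \ref{gram}. By analyticity, there is $z_0\in U$ at which all $G_{ik}$ with $i\neq k$ are non-zero, and also all $G_{ii}$ if $B$ is not of zero-sum type.

\medskip\noindent
\textit{(i). A linear map into $\mathcal N$.} We define a linear map $L$ on $\R[t_0,\dots,t_D]$ by its values on products $\Theta=h_0(t_0)\cdots h_D(t_D)$, together with an integer $\kappa$. If $B$ is not of zero-sum type, let
\begin{align}
L(\Theta)=\big[S[h_0],\big[S[h_1],\dots,\big[S[h_{D-1}],S[h_D]\big]\cdots\big]\big],\qquad\kappa=D. \label{L1}
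\end{align}
Then $L(\Theta)\in\mathcal N$ by (\ref{Sh}).

If $B$ is of zero-sum type, then $W\neq0$ forces $n\geq3$, so $D\geq2$. For each $i$, the real linear map
\begin{align}
h\longmapsto(\xi_iH_h)(z_0)=\sum_kh(r_k(z_0))\,G_{ki}(z_0) \notag
\end{align}
is non-zero, because the $r_k(z_0)$ are distinct and some $G_{ki}(z_0)$ is non-zero. A real vector space is not a finite union of proper subspaces. So we can fix $H=H_h$ with $(\xi_iH)(z_0)\neq0$ for all $i$. Let
\begin{align}
L(\Theta)=\big(S[h_1]S[h_2]\cdots S[h_D]H\big)\,S[h_0],\qquad\kappa=D-1, \label{L2}
\end{align}
where the fields in parentheses act on $H$ as derivations. By remark \ref{poisson}, $\dv L(\Theta)=S[h_0]\cdots S[h_D]H$, and
\begin{align}
(\dv L(\Theta))^\sharp=\big[S[h_0],\dots,\big[S[h_D],H^\sharp\big]\cdots\big]\in\g. \notag
\end{align}
So $L(\Theta)\in\mathcal N$ again. In both cases $L(\Theta)$ is a real vector field on all of $V$, with components in $\R[y]$.

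\medskip\noindent
\textit{(ii). Expansion over the roots.} On $U$, insert the sum (\ref{Sh}) for each $S[h_k]$. This gives $L=\sum_\iota L^\iota$. Here $\iota$ runs over all maps $\{0,\dots,D\}\to\{1,\dots,D\}$, and $L^\iota$ is obtained by replacing $S[h_k]$ with $h_k(r_{\iota(k)})\xi_{\iota(k)}$. In (\ref{L1}) and (\ref{L2}), at most $\kappa$ derivatives fall on the functions $h_k$. By the Leibniz rule,
\begin{align}
L^\iota(\Theta)=\sum_{|\nu|\leq\kappa}(\partial^\nu\Theta)(r_\iota)\,c_{\iota,\nu},\qquad r_\iota=(r_{\iota(0)},\dots,r_{\iota(D)}), \label{leib}
\end{align}
where the $c_{\iota,\nu}$ are complex vector fields on $U$ that do not depend on $\Theta$. The same formula holds when the $h_k$ are entire functions.

Let $l\geq0$, let $\varphi$ be a real symmetric polynomial in $D$ variables, and take
\begin{align}
\Theta_{l,\varphi}=t_0^l\,\varphi(t_1,\dots,t_D)\,\Pi(t)\,(t_D-t_0)^\kappa,\qquad
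\Pi(t)=\prod_{\substack{0\leq j<k\leq D\\(j,k)\neq(0,D)}}(t_j-t_k)^{2D}. \notag
\end{align}
Suppose $\iota(j)=\iota(k)$ for a pair occurring in $\Pi$. Then $\Theta_{l,\varphi}$ vanishes at $r_\iota$ to order at least $2D>\kappa$, and (\ref{leib}) is zero. For every other $\iota$, the restrictions to $\{0,\dots,D-1\}$ and to $\{1,\dots,D\}$ are both bijections onto $\{1,\dots,D\}$. Hence $\iota(0)=\iota(D)=i$ for some $i$, and $\iota(1),\dots,\iota(D-1)$ list the remaining indices. There are $(D-1)!$ such maps for each $i$. For all of them, $\Pi(r_\iota)$ is the same nowhere vanishing function $\Pi_i$, and $\varphi$ takes the value $\varphi(r)=\varphi(r_1,\dots,r_D)$.

\medskip\noindent
\textit{(iii). The surviving terms.} Fix such an $\iota$ and put $\epsilon=(-1,0,\dots,0,1)$. The linear form $t_D-t_0=\epsilon\cdot t$ vanishes at $r_\iota$. So a term of (\ref{leib}) can be non-zero only if $\kappa$ derivatives fall on $(t_D-t_0)^\kappa$. This yields
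\begin{align}
L^\iota(\Theta_{l,\varphi})=\kappa!\;r_i^l\,\varphi(r)\,\Pi_i\,\sigma_\iota,\qquad\sigma_\iota=\sum_{|\nu|=\kappa}\epsilon^\nu c_{\iota,\nu}. \notag
\end{align}
By (\ref{leib}), $\sigma_\iota$ is also the coefficient of $\tau^\kappa$ in $L^\iota(e^{-\tau t_0}e^{\tau t_D})$, which we now compute. Let $\gamma_i=\prod_{k\neq i}G_{ik}$. In case (\ref{L1}), the inner brackets give
\begin{align}
\big[\xi_{\iota(1)},\dots,\big[\xi_{\iota(D-1)},e^{\tau r_i}\xi_i\big]\cdots\big]
=e^{\tau r_i}\big(\tau^{D-1}\gamma_i\,\xi_i+\text{lower powers of }\tau\big). \notag
\end{align}
For the outer bracket we use
\begin{align}
[e^{-\tau r_i}\xi_i,e^{\tau r_i}Z]=[\xi_i,Z]+\tau G_{ii}Z+\tau(Zr_i)\,\xi_i. \notag
\end{align}
Thus $\sigma_\iota=2\gamma_iG_{ii}\xi_i$. In case (\ref{L2}) the expression is
\begin{align}
e^{-\tau r_i}\Big(\xi_{\iota(1)}\cdots\xi_{\iota(D-1)}\big(e^{\tau r_i}\xi_iH\big)\Big)\xi_i, \notag
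\end{align}
and $\sigma_\iota=\gamma_i(\xi_iH)\xi_i$. Summing over $\iota$, we obtain in both cases
\begin{align}
L(\Theta_{l,\varphi})=\varphi(r)\sum_{i=1}^Dr_i^l\,w_i\,\xi_i\quad\text{on }U, \label{key}
\end{align}
where the functions $w_i$ do not depend on $l$ or $\varphi$, and $w_i(z_0)\neq0$ for all $i$.

\medskip\noindent
\textit{(iv). Conclusion.} Put $Z_l=L(\Theta_{l,1})$. Given $p\in\R[y]$, choose $\varphi$ with $\varphi(r)=p$. By (\ref{key}), $L(\Theta_{l,\varphi})=pZ_l$ on $U$. Both sides are polynomial in $y$, so they agree on $V$. Hence $pZ_l\in\mathcal N$. The Vandermonde matrix $(r_i(z_0)^l)_{0\leq l<D}$ is invertible. So $Z_0(z_0),\dots,Z_{D-1}(z_0)$ have the same complex span as the $\xi_i(z_0)$, namely $W\otimes\C$. These vectors are real, and therefore they span $W$.
\end{proof}

\subsection{The closure of the Lie algebra}

\begin{theorem}\label{main}
Suppose the entries of $a$ are distinct and (\ref{rank}) holds, as it does when $B$ is non-singular.
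\begin{itemize}
\item[\emph{(i)}] If $B$ is not of zero-sum type, then $\g=\{v+Z:v\in V,\ Z\in C^\infty(V,W)\}$.
\item[\emph{(ii)}] If $B$ is of zero-sum type, then $\g=\{v+\phi^\sharp:v\in V,\ \phi\in C^\infty(V)\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Each right hand side is a Lie algebra, and by (\ref{transl}) it contains $a$ and $Y$. The first is clearly closed. In the second case the cosets of $W$ are the symplectic leaves of $\beta$. By the Poincar\'e lemma with parameters, the $\phi^\sharp$ are exactly the $W$-valued fields that preserve the symplectic form of every leaf. This is a closed condition, and adding the finite dimensional space $V$ preserves closedness. So $\g$ is contained in the right hand side in both cases.

For the converse, recall that $a,b_1\in\g$ by proposition \ref{adm}, and that (\ref{rank}) says
\begin{align}
V=\spn\{a,b_1\}+W. \label{split}
\end{align}
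If $W=0$, nothing remains to be proved. Otherwise take $z_0$ and $Z_l$ from proposition \ref{module}. Since $\mathcal N$ is closed and $\R[y]$ is dense, $\phi Z_l\in\mathcal N$ for all $\phi\in C^\infty(V)$. The $Z_l$ span $W$ on a neighborhood $U_0$ of $z_0$. Hence $\mathcal N$ contains every $W$-valued field with compact support in $U_0$.

The group $\mathcal G$ preserves $\mathcal N$ and $C^\infty(V,W)$. So $\mathcal N$ also contains the $W$-valued fields with compact support in $\Phi(U_0)$, for each $\Phi\in\mathcal G$. By theorem \ref{rankthm} these sets cover $V$. A partition of unity gives all compactly supported $W$-valued fields, and closedness gives $\mathcal N=C^\infty(V,W)$.

In case (i), this and (\ref{split}) finish the proof. In case (ii), every $\phi\in C^\infty(V)$ is the divergence of a $W$-valued field, obtained by integrating $\phi$ along a fixed non-zero vector of $W$. Thus $\phi^\sharp\in\g$ for all $\phi$. Linear functions $\phi$ give the constant fields in $W$, and (\ref{split}) gives the other constants.
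\end{proof}

\section{Simultaneous control of many populations}\label{many}

\subsection{Reachable sets}

Consider $N$ separate populations, each obeying (\ref{sys}) with the same inputs. Populations that start in the same state stay together, and distinct ones never meet. We therefore make the following definition.

\begin{definition}
A \emph{configuration} is an $N$-tuple of pairwise distinct points of $V\cong int(\Delta^{n-1})$. The system is \emph{$N$-controllable} if any configuration of $N$ points can be steered to any other by one control.
\end{definition}

\begin{theorem}\label{reach}
Suppose the entries of $a$ are distinct and (\ref{rank}) holds. A configuration $(z^1,\dots,z^N)$ can be steered to a configuration $(\tilde z^1,\dots,\tilde z^N)$ if and only if:
\begin{itemize}
\item[\emph{(i)}] the class of $\tilde z^k-z^k$ in $V/W$ does not depend on $k$; and
\item[\emph{(ii)}] in case $\dim W=1$, the vector $\tilde z^k-\tilde z^l$ is a positive multiple of $z^k-z^l$ whenever $z^k-z^l\in W$.
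\end{itemize}
\end{theorem}

\begin{proof}
Condition (i) defines an affine subspace $A\subset V^N$, with tangent space
\begin{align}
\{(v+w^1,\dots,v+w^N):v\in V,\ w^k\in W\}. \notag
\end{align}
Let $A^\circ$ be the open subset of $A$ formed by configurations. It is invariant under $\mathcal G$ by proposition \ref{inv}(ii). The differential of a smooth function can be prescribed freely at finitely many distinct points. So a field $\phi^\sharp$ can take arbitrary values in $W$ at these points. By theorem \ref{main} and remark \ref{eval}, $\g_0$ spans the tangent space of $A^\circ$ everywhere. By the Chow-Rashevskii theorem, the reachable set is the connected component of $A^\circ$ that contains $(z^1,\dots,z^N)$.

Let $k\neq l$. The subset of $A$ on which the $k^{th}$ and $l^{th}$ points coincide is empty if $z^k-z^l\notin W$. Otherwise it is an affine subspace of codimension $\dim W$. If $W=0$, all these subsets are empty, and if $\dim W\geq2$ they do not disconnect $A$. If $\dim W=1$ they are hyperplanes, and (ii) describes the component in question.
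\end{proof}

\begin{corollary}\label{two}
Let $n\geq3$ and suppose the entries of $a$ are distinct. Then (\ref{sys}) is $N$-controllable for every $N$ if and only if it is $2$-controllable, and this holds if and only if
\begin{align}
\det\begin{bmatrix}B&\e\\ \e^T&0\end{bmatrix}\neq0. \label{border}
\end{align}
For non-singular $B$, this condition is $\e^TB^{-1}\e\neq0$.
\end{corollary}

\begin{proof}
The bordered matrix is singular exactly when $B\zeta\in\R\e$ for some non-zero $\zeta\in V^*$. So (\ref{border}) is equivalent to $W=V$. If $W=V$, then (\ref{rank}) holds and $\dim W\geq2$, and theorem \ref{reach} gives $N$-controllability for all $N$. If $W\neq V$, the class of $z^1-z^2$ in $V/W$ is conserved, so the system is not $2$-controllable. For non-singular $B$, the determinant equals $-(\e^TB^{-1}\e)\det B$.
\end{proof}

\subsection{Approximation of diffeomorphisms}

Suppose (\ref{border}) holds and $B$ is of zero-sum type. Then $n$ is odd, and $\omega(B\eta,B\zeta)=\beta(\eta,\zeta)$, for $\eta,\zeta\in V^*$, defines a constant symplectic form $\omega$ on $V$.

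\begin{theorem}\label{diffeo}
Suppose the entries of $a$ are distinct and (\ref{border}) holds. A diffeomorphism of $int(\Delta^{n-1})$ is a limit of end-point maps of (\ref{sys}), with all derivatives on compact sets, if and only if
\begin{itemize}
\item[\emph{(i)}] it preserves orientation, when $B$ is not of zero-sum type;
\item[\emph{(ii)}] it preserves $\omega$, when $B$ is of zero-sum type.
\end{itemize}
\end{theorem}

This follows from theorem \ref{main} by a standard argument, recorded in supplemental calculations section \ref{suppb}.

\subsection{Examples for $n=3$}

Let $a$ have distinct entries, and consider
\begin{align}
B_1=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\end{bmatrix},\qquad
B_2=\begin{bmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{bmatrix},\qquad
B_3=\begin{bmatrix}2&0&0\\0&2&0\\0&0&-1\end{bmatrix}. \notag
\end{align}
The coordination game $B_1$ and the rock-paper-scissors game $B_2$ both satisfy (\ref{border}). Each is therefore $N$-controllable for all $N$. With $B_1$ one can approximate every orientation preserving diffeomorphism. With $B_2$ one can approximate exactly those that also preserve area in logarithmic coordinates.

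The matrix $B_3$ is non-singular, so a single population is controllable by \cite{RK}. But $\e^TB_3^{-1}\e=0$, and indeed
\begin{align}
\frac{d}{dt}\log\frac{x_1x_2}{x_3^2}=(a_1+a_2-2a_3)u_1+2u_2 \notag
\end{align}
in every state. Here $\dim W=1$. By theorem \ref{reach} there are just two restrictions on joint steering. The quantity $x_1x_2/x_3^2$ changes by a common factor in all populations, and populations on one of its level curves keep their order.

\subsection{Repeated entries in the constant fitness}

The game itself can break ties among the $a_i$. Let $a$ be arbitrary, and let $T\subset V$ be the smallest subspace that contains $a$ and has the following property: if some $v\in T$ satisfies $v_j>v_k$ for all $k\neq j$, then $b_j\in T$. It is found by adjoining columns of $B$ one at a time.

\begin{corollary}\label{ties}
In theorems \ref{rankthm}, \ref{main}, \ref{reach} and \ref{diffeo} and in corollary \ref{two}, distinctness of the entries of $a$ may be replaced by the assumption that $T$ contains a vector with distinct entries.
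\end{corollary}

\begin{proof}
Letting $t\to+\infty$ in (\ref{transl}) shows that the constant fields in $\g$ have the property above. Hence $T\subset\g$. Write $T=\R a+T'$, with $T'$ spanned by columns of $B$. Having distinct entries is an open condition and is preserved by non-zero scaling. So some $v\in a+T'$ has distinct entries.

The pairs $(v,B)$ and $(a,B)$ have the same space $E$, and the closed Lie algebra $\g'$ of $(v,B)$ lies in $\g$. Thus the values of $\g$ span $E$ everywhere, which gives theorem \ref{rankthm}. If $E=V$, theorem \ref{main} applies to $\g'$ and shows that $a\in\g'$. Hence $\g=\g'$. The remaining statements use distinctness only through theorem \ref{main}.
\end{proof}

For instance, let $a=(1,0,\dots,0)$, so that the first input acts on one type only. The corollary applies as soon as $B_{21},\dots,B_{n1}$ are distinct.

\begin{remark}
Some assumption of this kind is needed. Let $a=(1,0,0)$ and $Bx=(0,-x_3,x_2)$. Then (\ref{border}) holds, and
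\begin{align}
\frac{d}{dt}\log\frac{x_1}{1-x_1}=u_1,\qquad\frac{d}{dt}\log\frac{x_3}{x_2}=(1-x_1)u_2. \notag
\end{align}
This system is controllable, but the first equation shows that it is not $2$-controllable.
\end{remark}

\section{Conclusion}

For a constant fitness with distinct entries, the control of (\ref{sys}) in the open simplex is governed by three tests from linear algebra. The rank condition (\ref{rank}) decides whether one population can be steered, and when it holds the closure of the Lie algebra is known. For $n\geq3$, the determinant (\ref{border}) decides whether any finite number of populations can be steered together. When it is non-zero, the zero-sum test decides which diffeomorphisms can be approximated.

We have not classified the pairs $(a,B)$ outside the scope of corollary \ref{ties}, nor the Lie algebra when (\ref{rank}) fails. Our arguments use inputs of both signs and give no bound on the cost of steering. It would be useful to know how that cost grows with the number of populations.

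\appendix
\renewcommand{\thesubsection}{(\alph{subsection})}
\section{Supplemental Calculations}

\subsection{Proof of proposition \ref{gram}}\label{suppa}

Start with any admissible $\lambda$, and let $\zeta^i=(y_jr_i^{-\lambda_j})_{j=1}^n$. Its entries sum to $P(1/r_i)=0$. Differentiating this identity in $z$ gives $P'(1/r_i)\,d(1/r_i)=-\zeta^i$. The roots are simple, so $dr_i$ is a non-zero multiple of $\zeta^i$. Thus $G_{ik}$ vanishes exactly where $\beta(\zeta^i,\zeta^k)$ does. Let $y^0$ be a point of $U$. The $r_i$ and $\zeta^i$ extend holomorphically to complex $y$ near $y^0$, and identities valid on $U$ persist there.

\medskip\noindent
\textit{Diagonal entries.} Fix $i$ and put $\rho=r_i(y^0)$. For $\zeta\in V^*\otimes\C$ near $\zeta^i(y^0)$, set
\begin{align}
y_j=\rho^{\lambda_j}\zeta_j/\zeta_1. \label{yz}
\end{align}
Then $y$ is near $y^0$ and $P(1/\rho)=0$. Hence $r_i(y)=\rho$ and $\zeta^i(y)=\zeta/\zeta_1$. If $G_{ii}\equiv0$, it follows that $\beta(\zeta,\zeta)=0$ on an open subset of $V^*\otimes\C$, so $B$ is of zero-sum type. This proves the assertion about $G_{ii}$, for every admissible $\lambda$.

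\medskip\noindent
\textit{If one off-diagonal entry vanishes, all do.} Write $s\star\zeta=(s^{\lambda_j}\zeta_j)_j$, so that $\zeta^k=(r_i/r_k)\star\zeta^i$. Let
\begin{align}
\mathcal P=\Big\{(s,\zeta)\in(\C\setminus\{0,1\})\times\C^n:\ \sum_j\zeta_j=0,\ \ \sum_js^{\lambda_j}\zeta_j=0\Big\}. \notag
\end{align}
Since $\lambda_1=0$ and the $\lambda_j$ have greatest common divisor $1$, the two equations are independent for every such $s$. So $\mathcal P$ is a vector bundle over a connected base, and hence a connected complex manifold. It contains $(r_i/r_k,\zeta^i)$ for all $i\neq k$.

Suppose $G_{ik}\equiv0$ for one pair $i\neq k$. Let $(s,\zeta)\in\mathcal P$ be near the value of $(r_i/r_k,\zeta^i)$ at $y^0$. The point (\ref{yz}) then also satisfies $P(s/\rho)=0$. Hence $r_k(y)=\rho/s$, and
\begin{align}
\beta(\zeta,s\star\zeta)=0. \label{star}
\end{align}
By the identity theorem, (\ref{star}) holds on all of $\mathcal P$. So every off-diagonal entry of $(G_{ik})$ vanishes identically.

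\medskip\noindent
\textit{This forces $\lambda=(0,1,2)$.} The $dr_i$ span $V^*\otimes\C$, and $\beta\neq0$ because $W\neq0$. So some $G_{ii}$ is not identically zero. Then $B$ is not of zero-sum type, and by the first step no $G_{ii}$ is identically zero. At some point of $U$ the matrix $(G_{ik})$ is therefore diagonal and invertible. At that point the $dr_i$ form a basis. It follows that $D=n-1$ and that $\beta$ is symmetric and non-degenerate.

The second equation of $\mathcal P$ can be replaced by $\sum_j\frac{s^{\lambda_j}-1}{s-1}\zeta_j=0$. As $s\to1$, the fibre thus tends to the hyperplane $\sum_j\lambda_j\zeta_j=0$ of $V^*\otimes\C$. By (\ref{star}), $\beta(\zeta,\zeta)=0$ on this hyperplane. A quadratic form that vanishes on a hyperplane has rank at most $2$, so $n-1\leq2$. There are at least two roots, so $n=3$ and $\lambda=(0,1,2)$.

\medskip\noindent
\textit{In that case $(0,1,3)$ is admissible.} Let $\eta=(1,-1,0)$ and $\theta=(0,-1,1)$. The vector $\zeta=s\eta+\theta$ lies in the fibre over $s$, and $s\star\zeta=s(\eta+s\theta)$. Comparing powers of $s$ in (\ref{star}), and using $\beta\neq0$, we get
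\begin{align}
\beta(\eta,\theta)=\beta(\theta,\eta)=0,\qquad\beta(\theta,\theta)=-\beta(\eta,\eta)\neq0. \notag
\end{align}
The constant field $c=b_3-b_1=B(\theta-\eta)$ lies in $\g$ by proposition \ref{adm}, and $\eta^Tc=\theta^Tc\neq0$. On the other hand $\eta^Ta<0<\theta^Ta$. So $a$ and $c$ span $V$, and $\g$ contains the constant field $(0,1,3)$. By proposition \ref{adm}, $\lambda=(0,1,3)$ is admissible. By the previous two steps, no off-diagonal entry vanishes identically for this choice. \qed

\subsection{Proof of theorem \ref{diffeo}}\label{suppb}

Elements of $\mathcal G$ preserve orientation, and in the zero-sum case they preserve $\omega$. These properties pass to limits that are diffeomorphisms. This proves necessity.

Here $W=V$. By theorem \ref{main}, $\g$ consists of all smooth vector fields in case (i), and of all Hamiltonian fields in case (ii). Let $\overline{\mathcal G}$ be the closure of $\mathcal G$ among the diffeomorphisms of $V$. Composition is continuous, so $\overline{\mathcal G}$ is closed under composition.

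For $X,Z\in\g_0$, the classical product formulas \cite[Chapter 4]{AMR} express the flows of $X+Z$ and $[X,Z]$ as limits of finite compositions of flows of $X$ and $Z$, uniformly on compact sets. Applied to the prolongations of the fields to jets, they give convergence of all derivatives. So $\overline{\mathcal G}$ contains the flow of every element of $\g_0$. By continuous dependence of flows on vector fields, it contains the flow of every compactly supported element of $\g$. Freezing time on short intervals then shows that it contains the flow of every smooth time-dependent field in $\g$ with support in a fixed compact set.

Let $\Phi$ preserve orientation, respectively $\omega$, and let $K\subset V$ be a closed ball. The maps
\begin{align}
z\longmapsto t\,\Phi(0)+\frac{\Phi(tz)-\Phi(0)}{t},\qquad0<t\leq1, \notag
\end{align}
extend smoothly to $t=0$ and join the derivative of $\Phi$ at $0$ to $\Phi$. The groups $GL^+(V)$ and $Sp(V,\omega)$ are connected. So there is a smooth isotopy $\Phi_t$ from the identity to $\Phi$, which in case (ii) consists of symplectic maps. In that case its velocity field is Hamiltonian, since $V$ is simply connected. Multiply the velocity field, respectively its Hamiltonian, by a compactly supported function equal to $1$ near $\bigcup_t\Phi_t(K)$. The resulting time-one map lies in $\overline{\mathcal G}$ and agrees with $\Phi$ on $K$. Since $K$ is arbitrary, $\Phi\in\overline{\mathcal G}$. \qed

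\end{document}
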